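# Adjoint-Free Ascent along Random Directions: Lower Bounds for Step-Size Rules and Stored Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random-plane iteration approximates the top right singular vector of a matrix $A$ with $d$ columns from forward evaluations. Bresch and Melnyk proved a local convergence factor close to $1-\delta/((d-1)\Delta)$, where $\delta$ and $\Delta$ are the spectral gap and width of $A^*A$. We determine how much other step sizes or more stored vectors can gain.

First, consider all step-size rules that see the new direction only through the $2\times2$ Rayleigh–Ritz matrix. For large $d$ and $1<\Delta/\delta\le 2^{d^{1/10}}$, their best worst-case almost sure factor is $1-(1+o(1))\,4\delta\Delta/(d(\Delta+\delta)^2)$. In particular, no such rule achieves Chebyshev acceleration.

Second, consider methods that store $m$ vectors, use their images only through inner products, and choose directions independently of $A$. On matrices with $\delta/\Delta\ge\beta$, they need $\Omega(d\beta^{-1/2}\log(d\beta^2/m))$ evaluations in the worst case, provided that $\beta$ is small and $d\beta^2/m$ is large. If $m\le d^{1-\alpha}\beta^2$ for a fixed $\alpha>0$, two vectors already attain this order.

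**AMS Classification:** 65F15, 65F35, 68Q17, 68W20

**Keywords:** operator norm, stochastic Rayleigh–Ritz, step-size rule, lower bound, limited memory, transport inequality

## 1 Introduction

The squared operator norm of a real matrix $A$ with $d$ columns is the value of the problem

$$
\max_{\|v\|=1}\|Av\|^2. \tag{1}
$$

When $A^*$ is unavailable and $A$ is too large to store, (1) can be solved by the random-plane iteration of Bresch, Lorenz, Schneppe and Winkler [3]. It keeps one vector and maximizes the objective over the plane spanned by this vector and a random direction.

Bresch and Melnyk [4] proved that this iteration converges linearly under a spectral gap. Near the solution, their factor approaches

$$
q_0:=1-\frac{\delta}{(d-1)\Delta}.
$$

They show that $q_0$ is exact for $\delta=\Delta$, and ask whether another adjoint-free method can remove the dimension from the rate. Their example concerns one algorithm and does not test the dependence on $\delta/\Delta$.

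A first way to improve the rate is to change the step size. For gradient descent on quadratics, Chebyshev steps replace the condition number by its square root without any additional vector [18]. Long steps also accelerate general convex problems [2]. For random directions, line search is analyzed in [14], and lower bounds appear in [9, 10]. These lower bounds capture the dimension but not the condition number.

A second way is to store more vectors. For symmetric matrices, Simchowitz, El Alaoui and Recht [13] proved that order $\log d/\sqrt{\mathrm{gap}}$ matrix–vector products are necessary in large dimension. Without the adjoint, order $d$ products are necessary for linear systems [6] and low-rank approximation [8]. These models allow unlimited storage, so their bounds cannot exceed $d$.

Bounds larger than $d$ are known in zeroth-order convex optimization [7, 17]. They count single numbers, whereas one evaluation yields $m+1$ inner products when $m$ vectors are stored. A bound of that type therefore loses a factor of order $m$ in our setting.

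We settle the first question asymptotically, including the constant. For the second, we prove a bound that multiplies the dimension by $\sqrt{\Delta/\delta}$ and depends on $m$ only through a logarithm.

Sec. 1.1 defines the two classes of methods, and Sec. 1.2 states the results with their parameter ranges. Sec. 2 treats step-size rules and Sec. 3 treats stored vectors. Sec. 4 lists what remains open.

### 1.1 Preliminaries

**Spectrum and Error.** Let $d\ge3$, let $\lambda_1>\lambda_2\ge\dots\ge\lambda_d$ be the eigenvalues of $A^*A$, and let $u_1$ be a leading unit eigenvector. For unit vectors $v$, set

$$
\delta:=\lambda_1-\lambda_2,\qquad \Delta:=\lambda_1-\lambda_d,\qquad N:=\lambda_1I-A^*A,\qquad \varepsilon(v):=\langle v,Nv\rangle .
$$

We write $\varepsilon_k:=\varepsilon(v^k)$. The letters $C,c$ denote positive absolute constants whose values may change.

**Step-Size Rules.** Let $v^0$ be uniform on $\mathbb S^{d-1}$. Given the past, let $x^k$ be uniform on the unit sphere of $(v^k)^\perp$, and put

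$$
a_k:=\langle Av^k,Ax^k\rangle,\qquad s_k:=\|Ax^k\|^2,\qquad v^{k+1}:=\frac{v^k+\tau_kx^k}{\sqrt{1+\tau_k^2}}. \tag{2}
$$

A *step-size rule* chooses $\tau_k\in\mathbb R\cup\{\infty\}$ as a measurable function of $A$, an independent random seed, the past $v^0,x^0,\dots,x^{k-1}$, and the pair $(a_k,s_k)$. For $\tau_k=\infty$, all formulas are read as limits. Thus the rule may know the matrix, and it is restricted only in what it sees of the new direction. The random-plane iteration is the rule that maximizes $\|Av^{k+1}\|$.

**Methods with $m$ Vectors.** An *$m$-vector method* draws directions $x^0,x^1,\dots$ from an arbitrary joint law that does not depend on $A$. It starts with $S_0=\{0\}$. In step $k$, it

1. evaluates $Ax^k$ and learns $\langle Ay,Az\rangle$ for all $y,z\in S_k+\mathbb Rx^k$;
2. chooses a subspace $S_{k+1}\subseteq S_k+\mathbb Rx^k$ of dimension at most $m$.

After $K$ steps it returns any unit vector $v^K$. Its choices may depend measurably on a random seed, all directions, and all numbers learned so far. Hence only the storage of images is limited.

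The random-plane iteration is a $1$-vector method with Gaussian directions. The class also contains its multi-sample version from [5], as well as block and momentum variants.

**Known Rates.** Our point of comparison is the following result.

**Theorem 1.1** ([4, Thm. 2.3 and Prop. 2.5]). *Let $\eta\in(0,1)$. The random-plane iteration almost surely (a.s.) reaches the set $\{\varepsilon\le\eta\delta\}$. Within this set,*

$$
\mathbb E[\varepsilon_{k+1}\mid v^k]\le\bigl(1-(1-\eta)(1-q_0)\bigr)\varepsilon_k .
$$

### 1.2 Main Contributions

The first result identifies

$$
q_\star:=1-\frac{4\delta\Delta}{(d-1)(\Delta+\delta)^2}
$$

as the asymptotically optimal factor over all step-size rules.

**Theorem 1.2 (Step Sizes).**

*(i) There is a step-size rule, using only $\lambda_1,\delta,\Delta$ and the $2\times2$ Rayleigh–Ritz matrices, such that for every $A$ with $\delta>0$,*

$$
\limsup_{k\to\infty}\varepsilon_k^{1/k}\le q_\star\quad\text{a.s.}
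$$

*(ii) There are absolute constants $C,d_0$ with the following property. For $d\ge d_0$ and $0<\delta<\Delta\le2^{d^{1/10}}\delta$, there is a matrix $A$ with gap $\delta$ and width $\Delta$ on which every step-size rule satisfies*

$$
\liminf_{k\to\infty}\varepsilon_k^{1/k}\ge1-(1+Cd^{-1/10})(1-q_\star)\quad\text{a.s. on }\{\varepsilon_k\to0\}. \tag{3}
$$

*In particular, if $\mathbb E[\varepsilon_k]=O(\varrho^k)$ on this matrix, then $\varrho$ is at least the right-hand side of (3).*

Note that $(1-q_\star)/(1-q_0)=4\Delta^2/(\Delta+\delta)^2<4$. In this range, step sizes therefore improve the exponent of [4] by a factor of at most $4+o(1)$, and the factor $4$ is approached for small $\delta/\Delta$.

The second result limits what additional vectors can achieve.

**Theorem 1.3 (Stored Vectors).** *There are absolute constants $C,c$ with the following property. Let $0<\beta\le10^{-3}$, $m\ge1$ and $d\beta^2\ge Cm$. For every $m$-vector method and every*

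$$
K\le c\,\frac{d}{\sqrt\beta}\,\log\frac{d\beta^2}{m}, \tag{4}
$$

*there is a matrix $A$ with $\delta\ge\beta\Delta>0$ such that $\mathbb P\bigl(\varepsilon(v^K)\ge\beta\Delta/2\bigr)\ge1/2$.*

Ex. 3.4 gives a $2$-vector method that gets below this error with $O(d\beta^{-1/2}\log(d/\beta))$ evaluations. Thus (4) has the optimal order when $m\le d^{1-\alpha}\beta^2$ for a fixed $\alpha>0$. Within this class, the ratio $\delta/\Delta$ can be improved to its square root, but the factor $d$ remains.

The two proofs use different ideas. For Thm. 1.2, we follow a weighted sum of the logarithms of the spectral components of $v^k$. Short steps decrease it slowly, and a geometric sequence of eigenvalues makes long steps increase it. For Thm. 1.3, we use the spiked matrices of [13] and, as there, track the information about the spike. The new step is a pair of transport couplings that separates old information from information gained in the last $d/200$ evaluations.

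## 2 The Optimal Linear Rate for Step-Size Rules

### 2.1 Constant Steps and Local Contraction

The upper bound uses the classical optimal constant step of Richardson's iteration.

**Lemma 2.1.** *Let $\theta:=2/(\Delta+\delta)$, $\tau_k=\theta a_k$ and $p^k:=v^k-\langle v^k,u_1\rangle u_1$. Then $\varepsilon_{k+1}\le\varepsilon_k$. If $\varepsilon_k\le\eta\delta$, then*

$$
\mathbb E\bigl[\|p^{k+1}\|^2\mid v^k\bigr]\le\bigl(1-(1-2\eta)(1-q_\star)\bigr)\|p^k\|^2 .
$$

*Proof.* We drop the index $k$. Since $\|Av\|^2-s\le\Delta$ and $\theta\Delta\le2$, the objective increases by

$$
\frac{\theta a^2\bigl(2-\theta(\|Av\|^2-s)\bigr)}{1+\tau^2}\ge0 .
$$

The residual $r:=\varepsilon v-Np$ is orthogonal to $v$. It satisfies

$$
a=\langle r,x\rangle,\qquad \|r\|\le\|Np\|,\qquad \langle p,r\rangle=\varepsilon\|p\|^2-\langle p,Np\rangle .
$$

We have $\|p^{k+1}\|^2\le\|p\|^2+2\theta a\langle p,x\rangle+\theta^2a^2$ and $\mathbb E[xx^*\mid v]=(I-vv^*)/(d-1)$. Hence

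$$
\mathbb E\bigl[\|p^{k+1}\|^2\mid v\bigr]\le\|p\|^2-\frac{\langle p,(2\theta N-\theta^2N^2)p\rangle-2\theta\varepsilon\|p\|^2}{d-1}.
$$

For $\mu\in[\delta,\Delta]$, it holds that $2\theta\mu-\theta^2\mu^2\ge(d-1)(1-q_\star)$. Moreover, $2\theta\varepsilon\le2\eta(d-1)(1-q_\star)$. These two bounds give the assertion. ∎

*Proof of Thm. 1.2 (i).* Run the random-plane iteration until $\varepsilon_k\le\delta/4$, which happens a.s. by Thm. 1.1. Then switch to $\tau_k=\theta a_k$.

Lem. 2.1 and $\varepsilon_k\le\Delta\|p^k\|^2$ give $\varepsilon_k\to0$ a.s. So every level $\eta\delta$ with $0<\eta\le1/4$ is reached and never left. Applying Lem. 2.1 from that time on, together with Markov's inequality and the Borel–Cantelli lemma, yields

$$
\limsup_{k\to\infty}\varepsilon_k^{1/k}\le1-(1-2\eta)(1-q_\star)\quad\text{a.s.}
$$

Now let $\eta\to0$. ∎

### 2.2 A Hard Spectrum

For the rest of Sec. 2, we work under the assumptions of Thm. 1.2 (ii). Put $h:=d^{1/10}$, which we may assume to exceed any fixed constant. Define

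$$
L:=1+\lceil\log_2(\Delta/\delta)\rceil,\qquad \mu_j:=\delta\,(\Delta/\delta)^{(j-1)/(L-1)},\qquad j=1,\dots,L .
$$

Then $2\le L\le h+2$ and $\mu_j\le2\mu_{j-1}$.

Give each $\mu_j$ the multiplicity $\lceil h^8\rceil$. Of the $d-1$ available dimensions, at least $(1-2/h)d$ remain. Divide them between $\mu_1=\delta$ and $\mu_L=\Delta$ in the ratio $\delta:\Delta$, up to rounding. The resulting multiplicities satisfy

$$
\sum_jn_j=d-1,\qquad n_j\ge h^8,\qquad \bigl(\sqrt{\delta n_1}+\sqrt{\Delta n_L}\bigr)^2\ge(1-2/h)\,d(\Delta+\delta). \tag{5}
$$

Let $N$ have these eigenvalues and a simple eigenvalue $0$, and set $A:=(\Delta I-N)^{1/2}$. Let $P_j$ be the spectral projector of $\mu_j$. Our potential is

$$
\Phi(v):=\sum_{j=1}^L\kappa_j\log\|P_jv\|^2,\qquad \kappa_j:=\frac{\omega_j}{\mu_j},
$$

where $\omega_1=\omega_L=1$ and $\omega_j=h^{-2}$ otherwise. Then

$$
\sum_j\omega_j\le2+\frac1h,\qquad \frac1\delta+\frac1\Delta\le\sum_j\kappa_j\le\frac3\delta . \tag{6}
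$$

We will show that, near $u_1$, one step decreases $\Phi$ in expectation by at most $(1+C/h)\Gamma$, where

$$
\Gamma:=\frac{4}{d(\Delta+\delta)} .
$$

We first study a reference model. Under $\mathbb P_0$, let $\xi_j\sim\mathcal N(0,1)$ and $\sigma_j\sim\chi^2_{n_j-1}$, $j=1,\dots,L$, be independent. For fixed $w\in(0,\infty)^L$, set

$$
\|w\|_\mu:=\Bigl(\sum_j\mu_j^2w_j^2\Bigr)^{1/2},\quad b_j:=\frac{\mu_jw_j}{\|w\|_\mu},\quad Z:=\sum_jb_j\xi_j,\quad R_j:=\xi_j^2+\sigma_j .
$$

Here $Z$ is standard normal. The next lemma describes what $Z$ and $R=(R_j)_j$ reveal about $\xi_j$. It is an integration by parts in the manner of Stein.

**Lemma 2.2.** *For every bounded measurable function $\varphi$ of $(Z,R)$, we have $\mathbb E_0[\varphi\,\xi_j]=b_j\,\mathbb E_0[\varphi\,G_j]$, where*

$$
G_j:=\frac1{n_j-1}\Bigl(2b_j\xi_j+\sigma_j\sum_{i=1}^L\frac{(n_i-3)b_i\xi_i}{\sigma_i}\Bigr).
$$

*Proof.* Given $R$, the density of $\xi$ is proportional to $\prod_i\sigma_i^{(n_i-3)/2}$ on the box where all $\sigma_i=R_i-\xi_i^2$ are positive. It vanishes on the boundary.

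Let $\varphi=\varphi(Z)$ be smooth. Integration by parts in $\xi_j$ gives

$$
b_j\,\mathbb E_0[\varphi'\sigma_j\mid R]=(n_j-1)\,\mathbb E_0[\varphi\,\xi_j\mid R].
$$

Since $\sum_ib_i^2=1$, we also have $\varphi'=\sum_ib_i\,\partial_{\xi_i}\varphi$. Integrating each term by parts gives

$$
\mathbb E_0[\varphi'\sigma_j\mid R]=(n_j-1)\,\mathbb E_0[\varphi\,G_j\mid R].
$$

This proves the conditional identity for smooth $\varphi$. Both of its sides integrate $\varphi$ against finite signed measures, so it extends to bounded measurable $\varphi$. Finally, average over $R$. ∎

We will argue pointwise on the event

$$
\mathcal G:=\bigl\{|Z|\le h,\ \ |\xi_j|\le h\ \text{ and }\ |\sigma_j/n_j-1|\le h^{-3}\ \text{ for all }j\bigr\}.
$$

Gaussian and chi-square tail bounds, together with $n_j\ge h^8$, give $\mathbb P_0(\mathcal G^c)\le e^{-ch^2}$. On the other hand, $\Gamma\ge2/(h^{10}2^h\delta)$. By the Cauchy–Schwarz inequality,

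$$
\|X\|_{L^2}\le Ch/\delta\quad\Longrightarrow\quad\mathbb E_0\bigl[|X|\mathbf 1_{\mathcal G^c}\bigr]\le\Gamma/h . \tag{7}
$$

The same holds if $\xi$ is any centered Gaussian vector with covariance at most $I$.

For a step $t\in\mathbb R\cup\{\infty\}$, define

$$
z_j:=\frac{n_jt^2}{w_j^2},\qquad \psi_j:=\frac{z_j}{1+z_j},\qquad \varphi_j:=\frac{2t/w_j}{1+z_j},
$$

and note that

$$
0\le\psi_j\le1,\qquad \varphi_j^2\le h^{-8}\min\{1,4\psi_j\}. \tag{8}
$$

The change of the potential will be bounded from below by

$$
\Psi:=\sum_j\kappa_j\bigl[(1-3h^{-3})\psi_j+\varphi_j\xi_j\bigr].
$$

**Lemma 2.3.** *For every $w$ and every measurable function $t$ of $(Z,R)$, we have $\mathbb E_0[\Psi]\ge-(1+C/h)\Gamma$.*

*Proof.* By Lem. 2.2, $\mathbb E_0[\Psi]=\mathbb E_0[U_1+U_2]$ with

$$
U_1:=(1-3h^{-3})\sum_j\kappa_j\psi_j\ge0,\qquad U_2:=\sum_j\kappa_j\varphi_jb_jG_j .
$$

The variables $\sigma_i/n_i$ and $n_i/\sigma_i$ have bounded fourth moments, so $\|G_j\|_{L^2}\le C\sqrt L$. By (6)–(8), the event $\mathcal G^c$ therefore contributes at least $-\Gamma/h$.

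On $\mathcal G$, every ratio $\sigma_j(n_i-3)/((n_j-1)\sigma_i)$ equals $1+O(h^{-3})$, and $\sum_i|b_i\xi_i|\le h\sqrt L$. Hence $|G_j-Z|\le1/h$ and $|G_j|\le2h$.

Put $\hat t:=t/\|w\|_\mu$. Then $z_j=\hat t^2\mu_j^2n_j/b_j^2$ and $\kappa_j\varphi_jb_j=2\hat t\omega_j/(1+z_j)$. By (6),

$$
|U_2|\le2|\hat t|\,(2+1/h)\,(|Z|+1/h)\quad\text{on }\mathcal G. \tag{9}
$$

We distinguish three cases on $\mathcal G$.

*Case 1: $z_j\le1/h$ for all $j$.* Then $\psi_j\ge(1-1/h)z_j$. Since $b_1^2+b_L^2\le1$, the Cauchy–Schwarz inequality gives

$$
\kappa_1z_1+\kappa_Lz_L=\hat t^2\Bigl(\frac{\delta n_1}{b_1^2}+\frac{\Delta n_L}{b_L^2}\Bigr)\ge\hat t^2\bigl(\sqrt{\delta n_1}+\sqrt{\Delta n_L}\bigr)^2 .
$$

By (5), $U_1\ge(1-C/h)\,d(\Delta+\delta)\,\hat t^2$. Combining this with (9) and minimizing over $|\hat t|$, we obtain

$$
U_1+U_2\ge-(1+C/h)\,\Gamma\,(|Z|+1/h)^2. \tag{10}
$$

*Case 2: $z_1>1/h$.* Then $U_1\ge1/(2h\delta)$, while (6) and (8) give $|U_2|\le6/(h^3\delta)$. Hence $U_1+U_2\ge0$.

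*Case 3: the smallest index $j$ with $z_j>1/h$ satisfies $j\ge2$.* Then $U_1\ge1/(2h^3\mu_j)$. From $z_{j-1}\le1/h$ we get

$$
|\hat t|\le h^{-9/2}/\mu_{j-1}\le2h^{-9/2}/\mu_j .
$$

So (9) gives $|U_2|\le24h^{-7/2}/\mu_j$, and again $U_1+U_2\ge0$.

Thus (10) holds on all of $\mathcal G$. The assertion follows from $\mathbb E_0[(|Z|+1/h)^2]\le(1+1/h)^2$. ∎

### 2.3 From One Step to the Linear Rate

We now return to the sphere. Let $v$ be a unit vector with $w_j:=\|P_jv\|>0$ for all $j$. Let $v^+$ result from one step (2), where $\tau$ is a measurable function of $(a,s)\in\mathbb R^2$. Set

$$
X_j:=\frac{\|P_jv^+\|^2}{w_j^2},\qquad D:=\sum_j\kappa_j\min\{\log X_j,2\}\le\Phi(v^+)-\Phi(v).
$$

**Lemma 2.4.** *There is $\eta=\eta(d,\delta,\Delta)>0$ such that, for all such $v$ with $\varepsilon(v)\le\eta\delta$ and all such $\tau$,*

$$
\mathbb E[D]\ge-(1+C/h)\Gamma,\qquad \|D\|_{L^2}\le Ch/\delta .
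$$

*Proof.* Note that $\|w\|^2\le\eta$. Write $x=g/\|g\|$ with $g\sim\mathcal N(0,I-vv^*)$, and put

$$
t:=\frac{\tau}{\|g\|},\qquad \xi_j:=\frac{\langle g,P_jv\rangle}{w_j},\qquad \sigma_j:=\|P_jg\|^2-\xi_j^2,\qquad \xi_0:=\langle g,u_1\rangle .
$$

The vector $\xi=(\xi_1,\dots,\xi_L)\sim\mathcal N(0,I-ww^*)$ and the variables $\sigma_j\sim\chi^2_{n_j-1}$ are independent. Since $g\perp v$, we have $\xi_0^2=\langle w,\xi\rangle^2/(1-\|w\|^2)$. Moreover,

$$
X_j=\frac{(w_j+t\xi_j)^2+t^2\sigma_j}{w_j^2\,(1+t^2\|g\|^2)} .
$$

*Step 1: second moment.* The numerator is at least $w_j^2t^2\sigma_j$. Its minimum over $t$ is $w_j^2\sigma_j/(\xi_j^2+\sigma_j)\ge w_j^2\sigma_j/\|g\|^2$. Averaging the two bounds gives $X_j\ge\sigma_j/(2\|g\|^2)$. The logarithm of this ratio has $L^2$ norm at most $C\log d$, which proves the bound on $\|D\|_{L^2}$.

*Step 2: comparison with $\Psi$.* Take $\eta\le h^{-5}/2$. On $\mathcal G$ we have $\|g\|^2\le2d$, and hence $t^2\|g\|^2\le h^{-3}z_j$. Therefore

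$$
X_j\ge\frac{1+z_j}{1+h^{-3}z_j}\,(1+y_j),\qquad y_j:=\varphi_j\xi_j-h^{-3}\psi_j .
$$

By (8), $|y_j|\le1/2$ and $y_j^2\le10h^{-6}\psi_j$. Apply $\log y\ge1-1/y$ to the first factor and $\log(1+y)\ge y-y^2$ to the second. This gives

$$
\log X_j\ge(1-3h^{-3})\psi_j+\varphi_j\xi_j .
$$

The right-hand side is at most $2$, so $D\ge\Psi$ on $\mathcal G$. By (7), $\mathbb E[D]\ge\mathbb E[\Psi]-2\Gamma/h$.

*Step 3: passage to the reference model.* The step $t$ depends on $\xi_0$ through $\|g\|$. We absorb this dependence by setting

$$
\tilde\sigma_1:=\sigma_1+\frac{\Delta}{\Delta-\delta}\,\xi_0^2,\qquad \tilde\sigma_L:=\sigma_L-\frac{\delta}{\Delta-\delta}\,\xi_0^2,
$$

and $\tilde\sigma_j:=\sigma_j$ otherwise. With $R_j:=\xi_j^2+\tilde\sigma_j$, we have the exact identities

$$
\|g\|^2=\sum_jR_j,\qquad a=-\frac{\|w\|_\mu Z}{\|g\|},\qquad s=\lambda_1-\frac{\sum_j\mu_jR_j}{\|g\|^2}.
$$

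Hence $t$ is a measurable function of $(Z,R)$. Consequently, $\Psi$ is a function of $(\xi,\tilde\sigma)$, bounded in absolute value by $3(1+\|\xi\|)/\delta$.

The law of $(\xi,\tilde\sigma)$ depends only on $w$. As $w\to0$, its density converges pointwise to that of $\mathbb P_0$, and hence in $L^1$ by Scheffé's lemma. Since $\mathbb E\|\xi\|^2\le L$ under both laws, the Cauchy–Schwarz inequality shows that

$$
|\mathbb E[\Psi]-\mathbb E_0[\Psi]|\le\Gamma/h
$$

for sufficiently small $\eta$, uniformly in $v$ and $\tau$. Lem. 2.3 completes the proof. ∎

*Proof of Thm. 1.2 (ii).* Almost surely, $\Phi(v^0)$ is finite. The bound $X_j\ge\sigma_j/(2\|g\|^2)$ does not require $\varepsilon(v)$ to be small, so all $\Phi(v^k)$ are finite a.s.

Let $D_k$ be the variable $D$ of step $k$ if $\varepsilon_k\le\eta\delta$, and $0$ otherwise. Conditionally on the seed and the past, Lem. 2.4 applies. The strong law for martingale differences with bounded second moments gives

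$$
\liminf_{k\to\infty}\frac1k\sum_{i<k}D_i\ge-(1+C/h)\Gamma\quad\text{a.s.}
$$

On $\{\varepsilon_k\to0\}$, we have $\Phi(v^{k+1})-\Phi(v^k)\ge D_k$ for all large $k$. Furthermore, $\varepsilon(v)\ge\delta\|P_jv\|^2$ for every $j$, so $\log(\varepsilon(v)/\delta)\ge\Phi(v)/\sum_j\kappa_j$. With (6), we obtain on this event

$$
\liminf_{k\to\infty}\frac{\log\varepsilon_k}{k}\ge-(1+C/h)\,\frac{4\delta\Delta}{d(\Delta+\delta)^2},
$$

which implies (3).

Finally, suppose that $\mathbb E[\varepsilon_k]=O(\varrho^k)$ with $\varrho<1$. The Borel–Cantelli lemma gives $\limsup_k\varepsilon_k^{1/k}\le\varrho$ a.s. In particular $\varepsilon_k\to0$, so (3) applies. ∎

**Remark 2.5.** The restriction on what the rule sees of $x^k$ is necessary. A rule that knew $u_1$ and $\langle x^k,u_1\rangle$ could maximize $|\langle v^{k+1},u_1\rangle|$. By the computation in [4, Ex. 2.4], it would contract $\mathbb E\|p^k\|^2$ by $1-1/(d-1)$ for every spectrum.

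## 3 Lower Bounds for Many Stored Vectors

### 3.1 A Spiked Random Matrix

We equip the symmetric $d\times d$ matrices with the Frobenius inner product. Let $W$ be the centered Gaussian symmetric matrix with $\mathbb E\langle W,Q\rangle^2=2\|Q\|_F^2/d$ for symmetric $Q$. Let $u$ be uniform on $\mathbb S^{d-1}$ and independent of $W$. Put

$$
\gamma:=\sqrt{10\beta}\le\frac1{10},\qquad \zeta:=1+\gamma,\qquad M:=W+\zeta uu^*,\qquad \Lambda:=\frac{d\gamma^4}{m}.
$$

Under the assumptions of Thm. 1.3, we may take $\Lambda$ larger than any fixed constant. The following is a version of the finite-sample deformed Wigner law of [13]. We include a proof for our parameter range.

**Lemma 3.1.** *With probability at least $0.9$,*

$$
\lambda_{\min}(W)\ge-3,\qquad \lambda_{\max}(W+uu^*)\le2+0.1\gamma^2,\qquad \lambda_{\max}(M)\ge2+0.7\gamma^2. \tag{11}
$$

*Proof.* By rotation invariance, we may take $u=e_1$. For unit vectors $v,v'$,

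$$
\mathbb E\bigl(\langle v,Wv\rangle-\langle v',Wv'\rangle\bigr)^2\le\frac4d\|v-v'\|^2 .
$$

Let $g\sim\mathcal N(0,I)$. The Sudakov–Fernique inequality for processes with equal means [1, Thm. 2.2.3] gives $\mathbb E\lambda_{\max}(-W)\le2$ and

$$
\mathbb E\lambda_{\max}(W+uu^*)\le\mathbb E\max_{\|v\|=1}\Bigl(\frac{2\langle g,v\rangle}{\sqrt d}+v_1^2\Bigr)\le2+\frac C{\sqrt d}.
$$

The last step uses $2\sqrt{1-v_1^2}+v_1^2\le2$.

Householder reduction, which fixes $e_1$, turns $W$ into a tridiagonal matrix [15]. Its diagonal is centered. Its $j$th off-diagonal entry has the law of $\chi_{d-j}/\sqrt d$, with mean at least $1-(j+1)/d$. Test against the vector with entries $\sqrt{1-\zeta^{-2}}\,\zeta^{1-j}$, whose norm is at most one. This yields

$$
\mathbb E[\lambda_{\max}(M)_+]\ge(1-\zeta^{-2})\Bigl(\zeta+2\sum_{j\ge1}\zeta^{1-2j}\Bigl(1-\frac{j+1}d\Bigr)\Bigr)\ge\zeta+\frac1\zeta-\frac C{\gamma d},
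$$

where the added terms with $j\ge d$ are negative. Note that $\zeta+1/\zeta\ge2+0.9\gamma^2$.

By the Gaussian Poincaré inequality, each of the three variables has variance at most $2/d$. Since $d\gamma^4\ge\Lambda$ is large, Chebyshev's inequality proves the claim. ∎

### 3.2 Growth of Information

We run the method with $M+3I$ in place of $A^*A$, extending its choices in any admissible way if this matrix is indefinite. In this subsection we fix the seed and the directions, so the method is deterministic.

Divide the steps into $T\ge1$ rounds of $\lfloor d/200\rfloor$ steps each. Let $F_\ell$ be the list of answers received up to the end of round $\ell$. Let $V_\ell$ be spanned by the subspace stored at the start of round $\ell$ and the directions of that round. Then

$$
V_\ell\text{ is determined by }F_{\ell-1},\qquad \dim V_\ell\le d/100 .
$$

The bilinear form on $S_k$ is known from the previous step, so each step yields at most $m+1$ new numbers. In round $\ell$, they amount to measurements $\langle M,Q\rangle$ with

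$$
Q\in\operatorname{Sym}(V_\ell):=\{Q=Q^*:\ Q=P_{V_\ell}QP_{V_\ell}\}.
$$

Here and below, $P$ denotes an orthogonal projector.

Let $\mathcal L_\ell$ be the span of all measurement matrices up to round $\ell$, and let $\mathcal N_\ell$ be the orthogonal complement of $\mathcal L_{\ell-1}$ in $\mathcal L_\ell$. Then $\dim\mathcal L_\ell\le Tdm$. For a random matrix $X$, write $\|X\|_{L^2}^2:=\mathbb E\|X\|_F^2$. Define

$$
Y(z):=zz^*-I/d,\qquad E_\ell:=\|P_{\mathcal N_\ell}Y(u)\|_{L^2},\qquad J_\ell:=\sum_{i\le\ell}E_i^2=\|P_{\mathcal L_\ell}Y(u)\|_{L^2}^2 .
$$

We need three facts.

**Independent Subspaces.** For uniform $z$ and symmetric $Q$,

$$
\mathbb E\langle Q,Y(z)\rangle^2=\frac{2\bigl(\|Q\|_F^2-(\operatorname{tr}Q)^2/d\bigr)}{d(d+2)}\le\frac{2\|Q\|_F^2}{d^2}. \tag{12}
$$

Hence, if a subspace $\mathcal L$ of dimension at most $Tdm$ is independent of $z$, then

$$
\|P_{\mathcal L}Y(z)\|_{L^2}\le\nu:=\sqrt{2Tm/d}. \tag{13}
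$$

**Mutual Information.** Orthonormalize the measurement matrices in order, omitting dependent ones. Given $u$ and the earlier answers, the answer to the next matrix $Q$ has the law $\mathcal N(\zeta\langle uu^*,Q\rangle,2/d)$. Its relative entropy with respect to $\mathcal N(\zeta\operatorname{tr}Q/d,2/d)$ is $\zeta^2d\,\langle Y(u),Q\rangle^2/4$. The second law is determined by the earlier answers. So the chain rule for the mutual information $\mathcal I$ gives

$$
\mathcal I(u;F_\ell\mid F_{\ell-1})\le\frac{\zeta^2d}4E_\ell^2,\qquad \mathcal I(u;F_\ell)\le\frac{\zeta^2d}4J_\ell. \tag{14}
$$

**Transport.** Talagrand's inequality on the sphere [11] states that any probability measure $\pi$ on $\mathbb S^{d-1}$ can be coupled with the uniform measure so that the mean squared angle is at most $2\,\mathrm{KL}(\pi\,\|\,\mathrm{unif})/(d-2)$.

Apply this to the conditional law of a uniform vector $y$ given a random element $F$, choosing the couplings measurably [16, Cor. 5.22]. We obtain a uniform vector $y'$, generated from $(y,F)$ and fresh randomness, such that

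$$
y'\text{ is independent of }F,\qquad \mathbb E[\angle(y,y')^2]\le\frac{2\,\mathcal I(y;F)}{d-2}. \tag{15}
$$

When combining (14) and (15), we use $\zeta^2d/(d-2)\le1+3\gamma\le1.3$.

The next proposition shows that a whole round increases $J_\ell+\nu^2/\gamma^2$ only by a factor $1+O(\gamma)$, whatever the value of $m$.

**Proposition 3.2.** *For $1\le\ell\le T$, we have $E_\ell^2\le800\gamma\,(J_{\ell-1}+\nu^2/\gamma^2)$.*

*Proof.* Apply (15) to $(u,F_{\ell-1})$ to obtain $z'$. Then apply it to $(z',F_\ell)$ to obtain $z$. Since $z'$ is independent of $F_{\ell-1}$, the data processing inequality gives

$$
\mathcal I(z';F_\ell)=\mathcal I(z';F_\ell\mid F_{\ell-1})\le\mathcal I(u;F_\ell\mid F_{\ell-1}).
$$

Write $J:=J_{\ell-1}$. By (14) and (15),

$$
2\,\mathbb E[\angle(u,z')^2]\le(1+3\gamma)J,\qquad 2\,\mathbb E[\angle(z',z)^2]\le1.3\,E_\ell^2. \tag{16}
$$

We decompose $Y(u)=D_{\rm old}+D_{\rm new}+Y(z)$, where

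$$
D_{\rm old}:=Y(u)-Y(z'),\qquad D_{\rm new}:=Y(z')-Y(z).
$$

By (13), $\|P_{\mathcal N_\ell}Y(z)\|_{L^2}\le\nu$.

*The old part has almost entirely been measured.* We have $\|D_{\rm old}\|_F^2=2\sin^2\angle(u,z')$, so $\|D_{\rm old}\|_{L^2}^2\le(1+3\gamma)J$. By (13), $\|P_{\mathcal L_{\ell-1}}D_{\rm old}\|_{L^2}\ge\sqrt J-\nu$. Since $\mathcal N_\ell\perp\mathcal L_{\ell-1}$, it follows that

$$
\|P_{\mathcal N_\ell}D_{\rm old}\|_{L^2}^2\le3\gamma J+2\nu\sqrt J\le4\gamma J+\nu^2/\gamma. \tag{17}
$$

*The new part cannot be measured fully in one round.* Write

$$
\mathcal N_\ell\subseteq\mathcal L_{\ell-1}+\operatorname{Sym}(V_\ell)=\operatorname{Sym}(V_\ell)\oplus\mathcal K
$$

with an orthogonal sum. The space $\mathcal K$ has dimension at most $Tdm$ and is determined by $F_{\ell-1}$. Each of $z$ and $z'$ is independent of $F_{\ell-1}$, so (13) gives $\|P_{\mathcal K}D_{\rm new}\|_{L^2}\le2\nu$.

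For the other summand, put $p:=P_{V_\ell}z$ and $p':=P_{V_\ell}z'$. Then

$$
\|P_{\operatorname{Sym}(V_\ell)}D_{\rm new}\|_F=\|p'p'^*-pp^*\|_F\le\|p'-p\|\,(1+\|p\|)\le1.1\,\angle(z',z)+2(\|p\|-0.1)_+ .
$$

Since $\dim V_\ell\le d/100$, we have

$$
(\|p\|-0.1)_+\le5\,(\|p\|^2-0.01)_+\le5\,|\langle P_{V_\ell},Y(z)\rangle| .
$$

By (12), the term $2(\|p\|-0.1)_+$ thus has $L^2$ norm at most $\sqrt{2/d}\le\nu$. Using (16) and $1.1\sqrt{0.65}<0.9$, we arrive at

$$
\|P_{\mathcal N_\ell}D_{\rm new}\|_{L^2}\le0.9\,E_\ell+3\nu. \tag{18}
$$

The triangle inequality, (17) and (18) give

$$
0.1\,E_\ell\le\sqrt{4\gamma J+\nu^2/\gamma}+4\nu .
$$

Hence $E_\ell^2\le200\,(4\gamma J+\nu^2/\gamma+16\nu^2)$. The assertion follows from $\gamma\le0.1$. ∎

### 3.3 Evaluation Counts and Linear Rates

*Proof of Thm. 1.3.* Choose $T:=\lfloor\log\Lambda/(1602\gamma)\rfloor$, which is at least one. Since $\Lambda=100\,d\beta^2/m$, every $K$ in (4) is at most $T\lfloor d/200\rfloor$ when $c$ is small. Thus $v^K$ is determined by $F_T$.

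Prop. 3.2 and $J_0=0$ give $J_T\le e^{800\gamma T}\nu^2/\gamma^2$. Apply (15) to $(u,F_T)$ to obtain $y'$. Then $\mathbb E\langle y',v^K\rangle^2=1/d$ and $|\langle u,v^K\rangle|\le|\langle y',v^K\rangle|+\angle(u,y')$. Therefore

$$
\mathbb E\langle u,v^K\rangle^2\le\frac2d+1.3\,J_T\le\frac{2\gamma}\Lambda+\frac{3\gamma}\Lambda\,\gamma T\,e^{800\gamma T}\le\frac{5\gamma}{\sqrt\Lambda}.
$$

This bound is uniform in the seed and the directions, so we may average over them. By Markov's inequality and Lem. 3.1, with probability at least $0.8$, both (11) and $\langle u,v^K\rangle^2\le0.3\gamma$ hold.

On the event (11), the matrix $A:=(M+3I)^{1/2}$ is defined and has $\Delta\le6$. Interlacing gives $\lambda_2(M)\le\lambda_{\max}(W)\le2+0.1\gamma^2$, so $\delta\ge0.6\gamma^2\ge\beta\Delta$. If also $\langle u,v^K\rangle^2\le0.3\gamma$, then

$$
\langle v^K,Mv^K\rangle\le\lambda_{\max}(W+uu^*)+\gamma\langle u,v^K\rangle^2\le2+0.4\gamma^2 .
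$$

In this case $\varepsilon(v^K)\ge0.3\gamma^2\ge\beta\Delta/2$. By Fubini's theorem, some fixed matrix satisfying (11) has the claimed property. ∎

The evaluation count restricts every linear rate with a polynomial prefactor.

**Corollary 3.3.** *Under the assumptions of Thm. 1.3, suppose that an $m$-vector method satisfies $\mathbb E[\varepsilon(v^K)]\le d^p\Delta\varrho^K$ for all $K$ and all $A$ with $\delta\ge\beta\Delta>0$, where $p\ge0$ and $0<\varrho<1$. Then*

$$
1-\varrho\le C(p+1)\,\frac{\sqrt\beta}{d}\cdot\frac{\log d}{\log(d\beta^2/m)} .
$$

*Proof.* For the largest integer $K$ in (4), Thm. 1.3 gives $d^p\varrho^K\ge\beta/4\ge1/d$. Take logarithms and use $1-\varrho\le\log(1/\varrho)$. ∎

Finally, the Lanczos method supplies the matching upper bound.

**Example 3.4.** Take a uniform unit vector $y_1$ as the first direction, and then cycle through $e_1,\dots,e_d$. One cycle computes

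$$
A^*Ay_j=\sum_{i=1}^d\langle Ae_i,Ay_j\rangle\,e_i .
$$

During cycle $j$, store the Lanczos vector $y_j$ and one accumulator. Initialize the accumulator with the multiples of $y_j$ and $y_{j-1}$ from the three-term recurrence, and add one summand per evaluation. This realizes the Lanczos method as a $2$-vector method.

Let $\delta\ge\beta\Delta$, and let $\mathsf T_n$ be the Chebyshev polynomial of degree $n$. By the Kaniel–Saad bound [12, Sec. 12.4], the leading Ritz vector after $j$ cycles has error at most

$$
\Delta\,\tan^2\angle(y_1,u_1)\,/\,\mathsf T_{j-1}(1+2\beta)^2 .
$$

With probability $0.9$, the squared tangent is at most $Cd$. Thus $O(d\beta^{-1/2}\log(d/\beta))$ evaluations give an error below $\beta\Delta/2$ with this probability.

## 4 Conclusions

For large $d$ and $1<\Delta/\delta\le2^{d^{1/10}}$, the local rate of Bresch and Melnyk is within a factor $4+o(1)$ of the best worst-case rate of any step-size rule. A constant multiple of $a_k$ is an asymptotically optimal step near the solution. Two vectors and coordinate directions replace $\Delta/\delta$ by its square root. In the range of Thm. 1.3, storing up to $d^{1-\alpha}\beta^2$ vectors then gains at most a factor depending on $\alpha$.

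We have not optimized the constants, and the proof requires a very large $d_0$. Thm. 1.3 does not cover relative gaps below order $\sqrt{m/d}$, or methods that use the entries of $Ax$ directly. It also leaves open directions that depend on earlier answers, because Prop. 3.2 needs $V_\ell$ to be known when round $\ell$ begins.
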